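\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*),font=\upshape}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large Removing the Mesh Condition in Marginal Composite Likelihood Estimation of Bergomi Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Forward variance models \cite{Bergomi2016} specify the dynamics of the whole term structure of expected variance. The rough Bergomi model \cite{BFG}, motivated by the empirical findings of \cite{GJR}, is the member of this class with a singular power-law kernel. Option panels are a natural source of information on volatility dynamics \cite{AFT}, but their two dimensions are very unequal: quotes are updated many times a day, while few maturities are listed. This paper asks how many maturities are needed for asymptotically normal estimation of the kernel.

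Under a martingale measure, the forward variance follows
\[
 dV_t^u=k_\theta(u-t)V_t^u\,dW_t,\qquad t<u,
\]
where $W$ is a scalar Brownian motion. The parameter $\theta$ and the initial curve $V_0^\cdot$ are unknown. The kernel may grow like $x^{\alpha-1/2}$ at the origin, and the initial curve is $\beta$-H\"older. The rough Bergomi kernel is $k_\theta(x)=\eta x^{H-1/2}$. Option prices determine the cumulative forward variance $I_t^T=\int_t^TV_t^u\,du$; see \cite{BJN}. It is observed at $n$ equidistant times and at $d$ maturities with mesh $\Delta_d$.

This experiment was introduced by Fukasawa and Tomita \cite{FT}. For regular kernels, they obtained an asymptotically mixed normal estimator when $\sqrt n\,\Delta_d\to0$. Tomita \cite{T} then constructed a marginal composite likelihood estimator $\hat\theta_{n,d}$ which accommodates singular kernels. His main theorem states that $\sqrt n(\hat\theta_{n,d}-\theta_0)$ converges stably to a Gaussian law $\mathcal N(0,\Gamma)$ if, for some $\varepsilon>0$,
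\begin{equation}\label{old}
 \sqrt n\,\Delta_d^{1+\alpha\wedge\beta-\varepsilon}\longrightarrow0.
\end{equation}
To our knowledge, this is the weakest mesh condition in the literature on this problem. It leaves two questions. The first is whether \eqref{old} reflects the actual bias of $\hat\theta_{n,d}$. The second is whether the number of maturities has to be tied to the sampling frequency at all.

Both questions concern one quantity. The volatility of $I^{T_j}-I^{T_{j-1}}$ is an average of the kernel over $[T_{j-1},T_j]$, weighted by the current forward variance curve. The contrast of \cite{T} uses the unweighted average. We denote the ratio of the two averages by $\lambda^j(t)$. Condition \eqref{old} comes from a bound on $|\lambda^j(t)-1|$. We use instead an exact It\^o decomposition of $\lambda^j(t)^2$, based on the fact that the weights obey an equation of the form familiar from nonlinear filtering \cite{Kushner}. The largest term is a stochastic integral which averages out, and the other terms give the bias.

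To remove this bias we must estimate $\lambda^j(t)$, and hence the curve between the listed maturities. Our starting point is that the drift of $I_t^T$ is minus the spot variance $V_t=V_t^t$. Hedging $I^T$ with a second contract cancels the Brownian term and exposes this drift. Cancellation of common Brownian terms across maturities was used by F\'eron, Gruet and Hoffmann \cite{FGH} to estimate a parameter of a two-factor term structure model. Here it recovers the path of the spot variance. We then read the model backwards in time:
\begin{equation}\label{backward}
 I_t^T=\int_t^TV_u\exp\Bigl\{-\int_t^uk_\theta(u-s)\,dW_s+\frac12\int_t^uk_\theta(u-s)^2ds\Bigr\}du.
\end{equation}
The initial curve does not appear in \eqref{backward}. For given $\theta$, this is a nonlinear Volterra equation for the path of $W$, whose integrand is the missing curve $V_t^u$. The central step of the paper is a Lipschitz stability estimate for a discrete form of this equation.

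Our main result, Theorem~\ref{thm:main}, gives a corrected marginal composite likelihood estimator with the stable limit $\mathcal N(0,\Gamma)$ and \emph{no condition on the relative rates of the two meshes}. It uses the same data as \cite{T} and holds for the same kernels, provided that $2\alpha+\beta>1/2$. This inequality is automatic when $\beta\ge1/2$. For the uncorrected estimator and all $\alpha,\beta$, Theorem~\ref{thm:mesh} replaces $\alpha\wedge\beta$ in \eqref{old} by $(2\alpha)\wedge\beta$. Theorem~\ref{thm:sharp} shows that this exponent is optimal. In particular, for the rough Bergomi model with $\beta>2H$ and equidistant maturities, $\hat\theta_{n,d}$ has the limit $\mathcal N(0,\Gamma)$ if and only if $\sqrt n\,d^{-1-2H}\log d\to0$.

\section{Notation and assumptions}
Let $W$ be a scalar Brownian motion on a stochastic basis $(\Omega,\mathscr F,(\mathscr F_t)_{0\le t\le1},P)$ with the usual conditions. The parameter set $\Theta\subset\mathbb R^q$ is compact and convex, and the true value $\theta_0$ lies in its interior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(P)$-norm, $\|\cdot\|_{C^\ell}$ for the norm of $C^\ell(\Theta)$, and $\nabla$ for the gradient in the parameter. A suppressed parameter equals $\theta_0$; thus $k=k_{\theta_0}$.

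Assumptions~\ref{K1}--\ref{V} below are in force throughout. They are the hypotheses of \cite[Theorem~3.2]{T}, regrouped, without the mesh condition.

\subsection{Observation scheme}
Let $\Delta_n=1/n$, $t_i=i\Delta_n$ and $0=T_0<\dots<T_d\le1$. Put
\[
 \mathcal C_j=[T_{j-1},T_j],\quad \delta_j=T_j-T_{j-1},\quad \Delta_d=\max_j\delta_j,\quad \Pi_i=\{j\mid t_i<T_{j-1}\}.
\]
We call $\mathcal C_j$ a cell. The data are the values $I_{t_i}^{T_j}$ with $t_i<T_j$. Limits are taken along an arbitrary sequence of deterministic grids such that
\begin{equation}\label{scheme}
 n\to\infty,\qquad\Delta_d\to0,\qquad T_d\to1.
\end{equation}

\subsection{Assumptions on the kernel}
\begin{hyp}[Regularity in the lag]\label{K1}
The functions $k_\theta(x)>0$ and $\partial_xk_\theta(x)$ are continuous on $\Theta\times(0,\infty)$. For some $c,C>0$ and $\alpha\in(0,1/2)$,
\[
 k_\theta(x)\ge c,\qquad|\partial_x\log k_\theta(x)|\le\frac{1/2-\alpha}{x}+C\qquad\text{on }\Theta\times(0,1].
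\]
\end{hyp}

\begin{hyp}[Regularity in the parameter]\label{K2}
For some open $\mathcal O\supset\Theta$, the kernel has a positive extension to $\mathcal O\times(0,\infty)$ which is jointly continuous together with its first two $\theta$-derivatives. For each $\varepsilon>0$,
\[
 |\nabla\log k_\theta(x)|+|\nabla^2\log k_\theta(x)|\le C_\varepsilon x^{-\varepsilon}\qquad\text{on }\Theta\times(0,1].
\]
\end{hyp}

\begin{hyp}[Identifiability and nondegeneracy]\label{K3}
If $k_\theta=k_{\theta_0}$ a.e.\ on $(0,1)$, then $\theta=\theta_0$. The coordinates of $\nabla\log k_{\theta_0}$ are linearly independent in $L^2(0,1)$.
\end{hyp}

\begin{rem}
The value $\alpha=1/2$ is permitted in \cite{T}. Excluding it loses nothing here, since Assumption~\ref{K1} then holds for every $\alpha<1/2$.
\end{rem}

\subsection{The forward variance model}
\begin{hyp}\label{V}
The curve $V_0^\cdot$ is deterministic, strictly positive and $\beta$-H\"older on $[0,1]$, where $\beta\in(0,1]$.
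\end{hyp}
We use the jointly continuous version of
\[
 V_t^u=V_0^u\exp\Bigl\{\int_0^tk(u-s)\,dW_s-\frac12\int_0^tk(u-s)^2ds\Bigr\},\qquad0\le t\le u\le1,
\]
and write $V_t=V_t^t$. For $t<T_{j-1}$, set
\begin{gather*}
 J_t^j=I_t^{T_j}-I_t^{T_{j-1}},\qquad
 \bar k_\theta^j(t)=\frac1{\delta_j}\int_{\mathcal C_j}k_\theta(u-t)\,du,\\
 \psi_{\theta,t}^j(u)=\Bigl(\frac{k_\theta(u-t)}{\bar k_\theta^j(t)}-1\Bigr)1_{\mathcal C_j}(u),\qquad
 \lambda^j(t)=1+\frac1{J_t^j}\int_{\mathcal C_j}\psi_t^j(u)V_t^u\,du.
\end{gather*}
Then $dJ_t^j=J_t^j\,\bar k^j(t)\lambda^j(t)\,dW_t$ by \cite[Proposition~3.1]{T}.

\section{Statement of results}
\subsection{The sharp mesh condition for the uncorrected estimator}
For $j\in\Pi_i$, let
\begin{gather*}
 X_{ij}=\log J_{t_i}^j-\log J_{t_{i-1}}^j,\qquad q_{ij}(\theta)=\int_{t_{i-1}}^{t_i}\bar k_\theta^j(s)^2ds,\\
 \mathcal L_{ij}(x,\theta)=\log\frac{q_{ij}(\theta)}{\Delta_n}+\frac{x^2}{q_{ij}(\theta)}+\frac{q_{ij}(\theta)}4.
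\end{gather*}
The estimator $\hat\theta_{n,d}$ of \cite{T} is a measurable minimizer over $\Theta$ of
\[
 U_{n,d}(\theta)=\frac1n\sum_{i=1}^n\sum_{j\in\Pi_i}\delta_j\mathcal L_{ij}(X_{ij},\theta).
\]
Its asymptotic covariance is $\Gamma=B^{-1}DB^{-1}$, where, with $v^{\otimes2}=vv^\top$,
\[
 B=4\int_0^1(1-x)\bigl(\nabla\log k_{\theta_0}(x)\bigr)^{\otimes2}dx,\qquad
 D=8\int_0^1\Bigl(\int_0^y\nabla\log k_{\theta_0}(x)\,dx\Bigr)^{\otimes2}dy.
\]
Let $\bar U_{n,d}$ be the contrast with $X_{ij}$ replaced by the Gaussian variable $\bar X_{ij}=\int_{t_{i-1}}^{t_i}\bar k^j\,dW-q_{ij}/2$, and put
\[
 Z_{n,d}=-\sqrt n\,B^{-1}\nabla\bar U_{n,d}(\theta_0).
\]
Under \eqref{scheme} alone, $Z_{n,d}$ converges $\mathscr F_1$-stably to a vector $Z\sim\mathcal N(0,\Gamma)$ independent of $\mathscr F_1$; see Lemma~\ref{lem:proxy}.

\begin{thm}[Improved mesh condition]\label{thm:mesh}
For every $\varepsilon>0$,
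\[
 \sqrt n(\hat\theta_{n,d}-\theta_0)=Z_{n,d}+o_p(1)+O_p\bigl(\sqrt n\,\Delta_d^{1+(2\alpha)\wedge\beta-\varepsilon}\bigr).
\]
Hence the left side converges $\mathscr F_1$-stably to $Z$ if $\sqrt n\,\Delta_d^{1+(2\alpha)\wedge\beta-\varepsilon}\to0$ for some $\varepsilon>0$.
\end{thm}

To describe the bias in the power-law case, let $H\in(0,1/2)$ and define
\begin{gather*}
 f_x(z)=(x+z)^{H-1/2},\qquad\phi(x)=\int_0^1f_x(z)\,dz,\qquad
 \varrho(x,y)=\frac{\int_0^1f_xf_y\,dz}{\phi(x)\phi(y)}-1,\\
 \mathfrak c(H)=\iint_{0<x<y}\phi(y)^2\varrho(x,y)\{2-\varrho(x,y)\}\,dx\,dy.
\end{gather*}
This constant is finite and strictly positive by Lemma~\ref{lem:positive}.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $k_\theta(x)=\eta x^{H-1/2}$ with $\theta=(\eta,H)\in\Theta\subset(0,\infty)\times(0,1/2]$, and let $T_j=j/d$.
\begin{enumerate}
\item Theorem~\ref{thm:mesh} holds with $H_0$ in place of $\alpha$.
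\item Suppose that $\beta>2H_0$, and put $\mathfrak b_d=d^{-1-2H_0}\log d$. Then
\[
 \hat\theta_{n,d}-\theta_0=\frac{Z_{n,d}}{\sqrt n}+\frac25\,\eta_0^2\,\mathfrak c(H_0)\begin{pmatrix}3\eta_0\\2\end{pmatrix}\mathfrak b_d+o_p(n^{-1/2}+\mathfrak b_d).
\]
In particular, $\sqrt n(\hat\theta_{n,d}-\theta_0)$ converges in law to $Z$ if and only if $\sqrt n\,\mathfrak b_d\to0$.
\item For each $\beta<2H_0$ there is a curve satisfying Assumption~\ref{V} with the following property. If $d$ takes values in $\{2^{2^\ell}\mid\ell\ge1\}$ and $\sqrt n\,d^{-1-\beta}\to\infty$, then $\sqrt n\,|\hat\theta_{n,d}-\theta_0|\to\infty$ in probability.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:mesh} and~\ref{thm:sharp} are proved in Appendix~\ref{appB}.

\begin{rem}
For the rough Bergomi model with a Lipschitz initial curve, \cite[Remark~3.1]{T} requires $d$ to grow as a power of $n$ with exponent above $1/(2+2H_0)$. By Theorem~\ref{thm:sharp}, the critical exponent is $1/(2+4H_0)$. On coarser grids, both $\eta_0$ and $H_0$ are overestimated with probability tending to one.
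\end{rem}

\subsection{Asymptotic normality without a mesh condition}\label{sec:construction}
Suppose that $2\alpha+\beta>1/2$. Set
\begin{gather*}
 \nu=\alpha\wedge(2\alpha+\beta-\tfrac12),\qquad\gamma=\tfrac12-\tfrac\alpha2,\qquad\gamma'=\tfrac12-\tfrac\alpha4,\\
 m=\lfloor n^\nu\rfloor,\qquad\tau=m/n,\qquad r=\Delta_d^{\gamma/2}+(n\tau^2)^{1/4},
\end{gather*}
and fix an integer $M>16/\nu$. Write $T=T_{d-1}$, $s_l=l\tau$ and $N=\lfloor T/\tau\rfloor-2$, so that $\tau\le T-s_{N+1}<2\tau$. We call $\mathcal I_l=[s_l,s_{l+1})$, $0\le l\le N$, a block. For $w=(w_0,\dots,w_N)$, let
\[
 [w]_\gamma=\max_{a<b}\frac{|w_b-w_a|}{(s_b-s_a)^\gamma}.
\]

We first estimate the spot variance. Let $\mathsf I_i$ and $\mathsf J_i$ be the increments of $I^T$ and $J^d$ over $[t_{i-1},t_i]$. Put $Y_i=0$ for $i\le M$ and, with $0/0=0$,
\[
 Y_i=\frac{\sum_{v=i-M}^{i-1}\mathsf I_v\mathsf J_v}{\sum_{v=i-M}^{i-1}\mathsf J_v^2}\,\mathsf J_i-\mathsf I_i\quad(i>M),\qquad
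 \hat V_l=\frac1\tau\sum_{i=lm+1}^{(l+1)m}Y_i\quad(0\le l\le N).
\]
Thus $Y_i$ is the gain on a short position in $I^T$, hedged with a ratio fitted to the preceding $M$ increments.

Next we discretize \eqref{backward}. Let $w\in\mathbb R^{N+1}$, with $w_0=0$, be a candidate for $(W_{s_l})_{l\le N}$. As in Riemann-sum simulation schemes (see \cite{BLP}), we replace the kernel by a step function. Put $\kappa_\theta^l(s)=k_\theta(s_l-s_v)$ for $s\in\mathcal I_v$ with $v<l$, and $\kappa_\theta^l(s)=0$ for $s\ge s_l$. For $0\le a\le l\le N$, define
\begin{align*}
 G_a^l(\theta,w)&=\sum_{v=a}^{l-1}k_\theta(s_l-s_v)(w_{v+1}-w_v),\\
 A_a^l(\theta)&=\frac1\tau\int_{\mathcal I_l}\exp\Bigl\{\int_{s_a}^{s_l}\kappa_\theta^l(s)\bigl(\tfrac12\kappa_\theta^l(s)-k_\theta(u-s)\bigr)ds\Bigr\}du,\\
 \hat V_a^l(\theta,w)&=\hat V_l\,\frac{e^{-G_a^l(\theta,w)}}{A_a^l(\theta)},\qquad
 R_a(\theta,w)=\tau\sum_{l=a}^N\hat V_a^l(\theta,w)-I_{s_a}^T.
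\end{align*}
Here $\hat V_a^l$ estimates the average of $V_{s_a}^\cdot$ over $\mathcal I_l$, and $R_a$ is the residual in \eqref{backward}.

The reconstructed curve yields an estimate of $\lambda^j$. Let
\[
 \Pi_i^*=\{j\mid T_{j-1}\ge t_i+r,\ T_j\le s_{N+1}\},\qquad a(i)=\lfloor(i-1)/m\rfloor.
\]
For $j\in\Pi_i^*$ and $a=a(i)$, let $\hat\lambda_{ij}(\theta,w)$ be the point of $[1/2,2]$ nearest to
\[
 1+\frac1{J_{s_a}^j}\sum_{l=a}^N\hat V_a^l(\theta,w)\int_{\mathcal I_l}\psi_{\theta,s_a}^j(u)\,du.
\]
The corrected contrast is
\begin{equation}\label{corrected}
 U^{\theta,w}(\vartheta)=\frac1n\sum_{i=1}^n\sum_{j\in\Pi_i^*}\delta_j\,\mathcal L_{ij}\Bigl(\frac{X_{ij}}{\hat\lambda_{ij}(\theta,w)},\vartheta\Bigr),\qquad\vartheta\in\Theta.
\end{equation}

It remains to choose $(\theta,w)$. We ask that $w$ be regular, that it nearly solve \eqref{backward}, and that $\theta$ nearly minimize the resulting contrast. These requirements are the three terms of
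\[
 Q(\theta,w)=[w]_{\gamma'}+\sqrt n\,[R(\theta,w)]_\gamma+n\Bigl\{U^{\theta,w}(\theta)-\min_{\vartheta\in\Theta}U^{\theta,w}(\vartheta)\Bigr\}.
\]
The function $Q$ is continuous, and coercive in $w$, so it has a measurable minimizer $(\tilde\theta,\tilde w)$. We define $\theta_{n,d}^*$ as a measurable minimizer of $U^{\tilde\theta,\tilde w}$ over $\Theta$.

\begin{thm}[Stable asymptotic normality without a mesh condition]\label{thm:main}
Suppose that $2\alpha+\beta>1/2$. Along every sequence of grids satisfying \eqref{scheme},
\[
 \sqrt n(\theta_{n,d}^*-\theta_0)=Z_{n,d}+o_p(1).
\]
Consequently, $\sqrt n(\theta_{n,d}^*-\theta_0)$ converges $\mathscr F_1$-stably to $Z\sim\mathcal N(0,\Gamma)$, independent of $\mathscr F_1$.
\end{thm}

The proof occupies Appendix~\ref{appC}.

\begin{rem}
The number of maturities may diverge as slowly as one likes. By a diagonal argument, for every bounded continuous $F$,
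\[
 \lim_{d\to\infty}\limsup_{n\to\infty}\bigl|E\bigl[F(\sqrt n(\theta_{n,d}^*-\theta_0))\bigr]-E[F(Z)]\bigr|=0.
\]
On a fixed fine maturity grid, the Gaussian approximation therefore remains accurate at arbitrarily high sampling frequencies. Theorem~\ref{thm:sharp} shows that $\hat\theta_{n,d}$ lacks this property. Since the convergence in Theorem~\ref{thm:main} is stable, it also holds under any measure equivalent to $P$ on $\mathscr F_1$.
\end{rem}

\begin{rem}
The construction requires exponents $\alpha,\beta$ for which the assumptions hold, but none of the constants. If $\beta\ge1/2$, then $\nu=\alpha$ is determined by the kernel family. The inequality $2\alpha+\beta>1/2$ controls the oscillation of $V_0^\cdot$ within a block. When it fails we obtain Theorem~\ref{thm:mesh}, but we do not know whether the mesh condition can be removed. We make no claim about efficiency or about the cost of minimizing $Q$.
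\end{rem}

\appendix
\section{Auxiliary estimates}
The positive constants $c,C$ may vary between occurrences. They do not depend on the grids, on $\theta$, or on times and indices. Unless specified otherwise, $p\ge2$ and $\varepsilon>0$ are arbitrary, and constants may depend on them. The first two lemmas are quoted from \cite{T}. Neither needs a mesh condition.

\begin{lem}[{\cite[Lemmas A.1--A.5 and their proofs]{T}}]\label{lem:basic}
Let $\theta\in\Theta$, $0<x\le y\le1$, $t<T_{j-1}$ and $j\in\Pi_i$.
\begin{enumerate}
\item $k_\theta(x)\le Cx^{\alpha-1/2}$, $|\partial_xk_\theta(x)|\le Cx^{\alpha-3/2}$, and
\[
 c(x/y)^{1/2-\alpha}\le k_\theta(x)/k_\theta(y)\le C(y/x)^{1/2-\alpha}.
\]
\item $\bar k_\theta^j(t)\asymp k_\theta(T_j-t)$, $q_{ij}(\theta)\asymp\Delta_nk_\theta(T_j-t_{i-1})^2$, $q_{ij}(\theta)\le C$, and
\[
 |\nabla\log q_{ij}(\theta)|+|\nabla^2\log q_{ij}(\theta)|\le C(T_j-t_{i-1})^{-\varepsilon}.
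\]
\item $\|V_s^u\|_p\le C$ and $\|V_s^u-V_{s'}^{u'}\|_p\le C(|s-s'|+|u-u'|)^{\alpha\wedge\beta}$.
\item $\|\lambda^j(t)-1\|_p\le C\Delta_d^{\alpha\wedge\beta}$ and $\|X_{ij}\|_p+\|\bar X_{ij}\|_p\le Cq_{ij}^{1/2}$.
\end{enumerate}
\end{lem}

\begin{lem}[{\cite[Corollary 3.1 and Appendices B, C]{T}}]\label{lem:proxy}
The matrices $B$ and $D$ are positive definite, and the following hold under \eqref{scheme}.
\begin{enumerate}
\item $\bar U_{n,d}$ converges uniformly in probability to a continuous deterministic function whose unique minimizer is $\theta_0$.
\item If $\rho\to0$, then $\sup_{|\theta-\theta_0|\le\rho}|\nabla^2\bar U_{n,d}(\theta)-B|\to0$ in probability.
\item $Z_{n,d}$ converges $\mathscr F_1$-stably to $Z$.
\item With probability tending to one, $\hat\theta_{n,d}-\theta_0=-(B^{-1}+o_p(1))\nabla U_{n,d}(\theta_0)$.
\end{enumerate}
\end{lem}
Assertion (ii) is established within the proof of \cite[Lemma~C.4]{T}.

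We record two elementary facts. By Fernique's theorem for the continuous Gaussian field $\log V$, and by Kolmogorov's criterion, there is a random variable $\mathcal V\ge1$ with moments of all orders such that
\begin{equation}\label{envelope}
 \mathcal V^{-1}\le V_s^u\le\mathcal V,\qquad|V_s^u-V_{s'}^{u'}|\le\mathcal V(|s-s'|+|u-u'|)^{(\alpha\wedge\beta)/2}.
\end{equation}
Next, let $\mathcal J$ index cells to the right of $t$ with total length at most $y$. Comparison with an integral gives
\begin{equation}\label{cells}
 \sum_{j\in\mathcal J}\delta_j(T_j-t)^{b-1}\le y^b/b,\qquad0<b\le1.
\end{equation}

Let $\pi_t^j$ be the probability measure $V_t^u\,du/J_t^j$ on $\mathcal C_j$, so that $\lambda^j(t)=1+\pi_t^j(\psi_t^j)$.

\begin{lem}\label{lem:psi}
Let $t<T_{j-1}$.
\begin{enumerate}
\item If $T_{j-1}-t\ge y\ge\delta_j$, then on $\mathcal C_j$ we have $|\psi_{\theta,t}^j|\le C\delta_j/y$ and $|\partial_u\psi_{\theta,t}^j|+|\partial_t\psi_{\theta,t}^j|\le C/y$.
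\item $\delta_j^{-1}\int\psi_{\theta,t}^j(u)^2du\le C\delta_j^2/(T_j-t)^2$.
\item For a bounded deterministic function $F$ on $\mathcal C_j$,
\[
 d\pi_t^j(F)=\bar k^j(t)\Cov_{\pi_t^j}(F,\psi_t^j)\,\{dW_t-\bar k^j(t)\lambda^j(t)\,dt\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $x\ge y$ we have $|\partial_x\log k_\theta(x)|\le C/y$. In the setting of (i), $\log k_\theta(\cdot-t)$ therefore oscillates by at most $C\delta_j/y\le C$ on $\mathcal C_j$, and $|\partial_t\log\bar k_\theta^j(t)|\le C/y$. This proves (i), and also (ii) when $T_{j-1}-t\ge\delta_j$. Otherwise $T_j-t\le2\delta_j$, and (ii) follows from
\[
 \delta_j^{-1}\int_0^{T_j-t}k_\theta(x)^2dx\le Ck_\theta(T_j-t)^2\le C\bar k_\theta^j(t)^2.
\]
For (iii), stochastic Fubini gives $d\int_{\mathcal C_j}F(u)V_t^udu=J_t^j\,\pi_t^j(Fk(\cdot-t))\,dW_t$. Apply It\^o's formula to the quotient by $J_t^j$.
\end{proof}

\section{Proof of the sharp mesh condition}\label{appB}
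For $s\in(t_{i-1},t_i]$, put
\[
 g^j(s)=\frac{\Delta_n\bar k^j(s)^2}{q_{ij}}\nabla\log q_{ij}(\theta_0)\quad\text{if }j\in\Pi_i\text{ and }T_j-t_i\ge\Delta_n,
\]
and $g^j(s)=0$ otherwise. By Lemma~\ref{lem:basic}, the fraction is bounded above and away from zero, and $|g^j(s)|\le C(T_j-s)^{-\varepsilon}$. Define
\[
 S=\sum_j\delta_j\int_0^{T_{j-1}}g^j(s)\{\lambda^j(s)^2-1\}\,ds.
\]

\begin{lem}\label{lem:reduction}
We have $\nabla\bar U_{n,d}(\theta_0)-\nabla U_{n,d}(\theta_0)=S+o_p(n^{-1/2})$. Hence
\begin{equation}\label{expansion}
 \hat\theta_{n,d}-\theta_0=n^{-1/2}Z_{n,d}+(B^{-1}+o_p(1))S+o_p(n^{-1/2}).
\end{equation}
\end{lem}
\begin{proof}
The difference of the gradients equals
\[
 \frac1n\sum_i\sum_{j\in\Pi_i}\delta_j\nabla\log q_{ij}(\theta_0)\,\frac{X_{ij}^2-\bar X_{ij}^2}{q_{ij}}.
\]
With integrals over $[t_{i-1},t_i]$, let $\mathcal M=\int\bar k^j\lambda^jdW$, $\bar{\mathcal M}=\int\bar k^jdW$ and $\mathcal A=\int(\bar k^j\lambda^j)^2ds$. Then
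\begin{align*}
 X_{ij}^2-\bar X_{ij}^2={}&[\mathcal A-q_{ij}]+[\mathcal M^2-\mathcal A-\bar{\mathcal M}^2+q_{ij}]\\
 &+[\bar{\mathcal M}q_{ij}-\mathcal M\mathcal A+\tfrac14(\mathcal A^2-q_{ij}^2)].
\end{align*}
Lemma~\ref{lem:basic}(iv) gives $\|\mathcal M-\bar{\mathcal M}\|_p\le C\Delta_d^{\alpha\wedge\beta}q_{ij}^{1/2}$ and $\|\mathcal A-q_{ij}\|_p\le C\Delta_d^{\alpha\wedge\beta}q_{ij}$. The second bracket is centered given $\mathscr F_{t_{i-1}}$, and its $L^2$-norm is at most $C\Delta_d^{\alpha\wedge\beta}q_{ij}$. The $L^1$-norm of the third is at most
\[
 C\Delta_d^{\alpha\wedge\beta}q_{ij}^{3/2}\le C\Delta_d^{\alpha\wedge\beta}q_{ij}\,n^{-1/2}(T_j-t_i)^{\alpha-1/2}.
\]
By \eqref{cells}, each of these two brackets contributes $O_p(\Delta_d^{\alpha\wedge\beta}n^{-1/2})$. The first bracket contributes $S$ together with the terms for which $T_j-t_i<\Delta_n$. Those terms sum to $O_p(\Delta_n^{1-\varepsilon})$, again by \eqref{cells}. Lemma~\ref{lem:proxy}(iii) and (iv) now give \eqref{expansion}.
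\end{proof}

For $t\le s<T_{j-1}$, define $\lambda_{t,s}^j=1+\pi_t^j(\psi_s^j)$ and $\varrho_{t,s}^j=\Cov_{\pi_t^j}(\psi_s^j,\psi_t^j)$.

\begin{lem}\label{lem:ito}
We have $S=S_0+S_1+S_2$, where
\begin{align*}
 S_0&=\sum_j\delta_j\int_0^{T_{j-1}}g^j(s)\{(\lambda_{0,s}^j)^2-1\}\,ds,\\
 S_1&=\sum_j\delta_j\int_0^{T_{j-1}}g^j(s)\int_0^s\bar k^j(t)^2\varrho_{t,s}^j\{\varrho_{t,s}^j-2\lambda_{t,s}^j\lambda^j(t)\}\,dt\,ds,
\end{align*}
and
\[
 |S_0|\le C\Delta_d^{1+\beta-\varepsilon},\qquad\|S_1\|_1\le C\Delta_d^{1+2\alpha-\varepsilon},\qquad\|S_2\|_2\le C\Delta_d^{3/2+\alpha-\varepsilon}.
\]
\end{lem}
\begin{proof}
Fix $s$ and apply It\^o's formula to $(\lambda_{t,s}^j)^2$ on $0\le t\le s$, using Lemma~\ref{lem:psi}(iii). Since $\lambda_{s,s}^j=\lambda^j(s)$, stochastic Fubini gives the decomposition with $S_2=\int_0^1h_t\,dW_t$, where
\[
 h_t=2\sum_{j:\,T_{j-1}>t}\delta_j\bar k^j(t)\int_t^{T_{j-1}}g^j(s)\lambda_{t,s}^j\varrho_{t,s}^j\,ds.
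\]
The density of $\pi_t^j$ is at most $\mathcal V^2/\delta_j$, and $\psi_s^j$ has Lebesgue integral zero. Lemma~\ref{lem:psi}(ii) and Cauchy--Schwarz thus yield
\begin{equation}\label{rho}
 0\le\lambda_{t,s}^j\le\mathcal V^2,\quad
 |\varrho_{t,s}^j|\le\frac{C\mathcal V^2\delta_j^2}{(T_j-t)(T_j-s)}\le C\mathcal V^2,\quad
 |\lambda_{0,s}^j-1|\le\frac{C\delta_j^{1+\beta}}{T_j-s}.
\end{equation}
We may assume that $\varepsilon$ is small. The bounds on $S_0$ and $S_1$ follow from \eqref{rho} and
\[
 \int_0^{T_{j-1}}(T_j-s)^{-1-\varepsilon}ds\le C\delta_j^{-\varepsilon},\qquad
 \int_0^{T_{j-1}}(T_j-t)^{2\alpha-2}dt\le C\delta_j^{2\alpha-1}.
\]
Finally, summing over $j$ with $T_{j-1}>t$ and using $\delta_j\le\Delta_d\wedge(T_j-t)$,
\[
 \|h_t\|_2\le C\sum_j\delta_j^{3-\varepsilon}(T_j-t)^{\alpha-3/2}\le C\Delta_d^{3/2+\alpha-2\varepsilon}\sum_j\delta_j(T_j-t)^{\varepsilon-1}.
\]
The last sum is bounded by \eqref{cells}. It\^o's isometry gives the bound on $S_2$.
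\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
Combine \eqref{expansion} with Lemma~\ref{lem:ito}, noting that $3/2+\alpha>1+2\alpha$.
\end{proof}

\begin{lem}\label{lem:positive}
For every $H\in(0,1/2)$, the integral $\mathfrak c(H)$ converges absolutely and $\mathfrak c(H)>1/120$.
\end{lem}
\begin{proof}
As in Lemma~\ref{lem:psi}(ii), $|\varrho(x,y)|\le C(1+x)^{-1}(1+y)^{-1}$. The integrand is therefore bounded by
\begin{equation}\label{dominant}
 C(1+x)^{-1}(1+y)^{2H-2},
\end{equation}
which is integrable over $0<x<y$.

Put $b=1/2-H$. Jensen's inequality and $x+z\ge(1+x)z$ give
\[
 (x+1/2)^{-b}\le\phi(x)\le2(1+x)^{-b}.
\]
On $(0,1)$ we have $f_x'\le-b(1+x)^{-b-1}$. The covariance of $f_x$ and $f_y$ under the uniform law is thus at least $\frac{b^2}{12}\{(1+x)(1+y)\}^{-b-1}$. Consequently,
\[
 \phi(y)^2\varrho(x,y)\ge\frac{b^2}{24}(1+x)^{-1}(1+y)^{-1-2b},\qquad
 1+\varrho(x,y)\le\frac{f_y(0)}{\phi(y)}\le\Bigl(1+\frac1{2y}\Bigr)^{1/2}.
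\]
On $1/2<x<y$ we have $2-\varrho\ge3/2$. This region contributes at least $\frac32\cdot\frac1{96}(3/2)^{-2b}\ge1/96$.

The integrand can be negative only if $y<1/16$, and then $\phi(y)\ge1$. Let $v=\phi(y)(1+\varrho)$, the mean of $f_y$ under the density $f_x/\phi(x)$. The ratio of this density to the density $\frac12z^{-1/2}$ is increasing, while $f_y$ is decreasing. Hence
\[
 v\le\frac12\int_0^1z^{-1/2}(2\sqrt{yz})^{-b}dz\le\sqrt2\,y^{-1/4}=:\bar v(y).
\]
The integrand equals $-(v-\phi(y))(v-3\phi(y))$, and $v\ge\phi(y)$. Its negative part vanishes unless $\bar v(y)>3$, and has integral at most
\[
 \int_0^{4/81}y\,(\bar v(y)-1)(\bar v(y)-3)\,dy=\frac8{5103}.
\]
Since $1/96-8/5103>1/120$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) The bound on $g^j$ does not involve $\alpha$. The other estimates in Lemma~\ref{lem:ito} concern only the true kernel, which satisfies Assumption~\ref{K1} with exponent $H_0<1/2$. That lemma therefore holds with $H_0$ in place of $\alpha$.

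(ii) Along subsequences with $d>\sqrt n$, both $S$ and $\mathfrak b_d$ are $o_p(n^{-1/2})$. We may thus assume $d\le\sqrt n$. By the proof of (i), $S_0+S_2=o_p(\mathfrak b_d)$. In $S_1$, substitute $s=T_{j-1}-x/d$ and $t=T_{j-1}-y/d$. Since $\bar k^j(t)=\eta_0d^{1/2-H_0}\phi(y)$,
\[
 \frac{S_1}{\mathfrak b_d}=\frac{\eta_0^2}d\sum_j\iint_{0<x<y<j-1}\frac{g^j(s)}{\log d}\,\phi(y)^2\varrho_{t,s}^j\{\varrho_{t,s}^j-2\lambda_{t,s}^j\lambda^j(t)\}\,dx\,dy.
\]
The variance $q_{ij}(\theta)$ is $\eta^2d^{-2H}$ times the integral of $\phi^2$ over an interval of length $d/n\to0$ containing $x$. Also $|\partial_H\log\phi(x)|\le C\log(2+x)$. Therefore
\begin{equation}\label{powerscore}
 \nabla\log q_{ij}(\theta_0)=\bigl(2/\eta_0,\ -2\log d+O(\log(2+x))\bigr)^\top.
\end{equation}
It follows that $g^j(s)/\log d$ is bounded and, for fixed $x>0$, tends to $(0,-2)^\top$ uniformly in $j$.

By \eqref{envelope}, the density of $\pi_t^j$ relative to the uniform law is $1+O(\mathcal V^2d^{-(\alpha\wedge\beta)/2})$. For fixed $x<y$, the variables $\lambda_{t,s}^j$, $\lambda^j(t)$ and $\varrho_{t,s}^j$ thus tend to $1$, $1$ and $\varrho(x,y)$ in every $L^p$, uniformly in $j$. By \eqref{rho}, the $L^1$-norm of the integrand is bounded by \eqref{dominant}. Dominated convergence gives
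\[
 S_1/\mathfrak b_d\longrightarrow2\eta_0^2\,\mathfrak c(H_0)\,(0,1)^\top\quad\text{in }L^1.
\]
In this model $B=\bigl(\begin{smallmatrix}2/\eta_0^2&-3/\eta_0\\-3/\eta_0&7\end{smallmatrix}\bigr)$, so $B^{-1}(0,1)^\top=(3\eta_0,2)^\top/5$. The expansion follows from \eqref{expansion}, and the equivalence from $\mathfrak c(H_0)>0$.

(iii) Let $d_\ell=2^{2^\ell}$ and
\[
 V_0^u=1+\sum_{\ell\ge1}d_\ell^{-\beta}\{1+\sin(2\pi d_\ell u)\}.
\]
This lacunary series is $\beta$-H\"older because $\beta<1$. Take $d=d_\ell$; the hypothesis implies $d\le\sqrt n$ eventually. On each cell, the sum of all terms but the $\ell$th has oscillation at most $C(d^{-(1+\beta)/2}+d^{-2\beta})=o(d^{-\beta}/\log d)$. Thus, uniformly in $j$ and $s=T_{j-1}-x/d$,
\[
 \lambda_{0,s}^j-1=\frac{\delta_j}{J_0^j}\,d^{-\beta}\Bigl\{\frac1{\phi(x)}\int_0^1f_x(z)\sin(2\pi z)\,dz+\frac{o(1/\log d)}{1+x}\Bigr\}.
\]
The integral is positive for every $x$, since $f_x$ is strictly decreasing. By \eqref{powerscore}, the first coordinate of $g^j(s)$ is nonnegative and bounded, and it is bounded away from zero for $x\in[1,2]$. Using $\lambda^2-1\ge2(\lambda-1)$, we find that the first coordinate of $S_0$ is eventually at least $cd^{-1-\beta}$. Since $S_1+S_2=o_p(d^{-1-\beta})$, the claim follows from \eqref{expansion}.
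\end{proof}

\section{Proof of asymptotic normality without a mesh condition}\label{appC}
We use the notation of Section~\ref{sec:construction} and put $p_0=4/\nu$. Since $\nu<1/2$ and $(1-\nu)(1/2+\nu)\ge1/2$,
\begin{equation}\label{rates}
 \tau^{1/2+\alpha}\vee\tau^{2\alpha+\beta}\le n^{-1/2},\qquad r\to0,\qquad\frac{\Delta_d^\gamma+\sqrt n\,\tau}r\to0.
\end{equation}
We take $n,d$ large enough that $N\ge1$, $m\ge M$ and $\tau\vee\Delta_d\le r$. As an argument in place of $w$, the letter $W$ denotes $(W_{s_l})_{l\le N}$.

Lemmas~\ref{lem:spot}--\ref{lem:truth} show that the reconstruction is accurate at $(\theta_0,W)$. Lemma~\ref{lem:stable} is the stability estimate. It is deterministic, so it applies to $\tilde w$, which depends on the whole sample. The last two lemmas compare the corrected contrast with $\bar U_{n,d}$.

\begin{lem}\label{lem:spot}
There are $\mathscr F_{s_{l+1}}$-measurable variables $e_l$, with $\|e_l\|_{2p_0}\le C\sqrt{\tau/n}$ for all $l$ and $E[e_l\mid\mathscr F_{s_l}]=0$ for $l\ge1$, such that with probability tending to one
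\begin{equation}\label{spot}
 \tau\hat V_l=\int_{\mathcal I_l}V_u\,du+e_l\qquad\text{for all }0\le l\le N.
\end{equation}
\end{lem}
\begin{proof}
By stochastic Fubini, $dI_t^T=-V_t\,dt+\Sigma_t\,dW_t$ and $dJ_t^d=\Lambda_t\,dW_t$, where
\[
 \Sigma_t=\int_t^Tk(u-t)V_t^u\,du,\qquad\Lambda_t=\int_{\mathcal C_d}k(u-t)V_t^u\,du.
\]
Fix $M<i\le(N+1)m$, put $t=t_{i-M-1}$, and let $s\in[t,t_i]$. Then $T-s\ge\tau$. The ratio $\Lambda_s/\Lambda_t$ is an average over $u\in\mathcal C_d$ of the variables $k(u-s)V_s^u/\{k(u-t)V_t^u\}$. These are independent of $\mathscr F_t$, and the weights are $\mathscr F_t$-measurable. Moreover,
\[
 \|V_s^u/V_t^u-1\|_p\le C\Delta_n^{1/2}(u-s)^{\alpha-1/2}\qquad(u>s),
\]
and $|k(u-s)/k(u-t)-1|\le C\Delta_n/(T-s)$ for $u\ge T$. Hence
\[
 \|\Lambda_s/\Lambda_t-1\|_p\le C\{\Delta_n/(T-t)\}^{1/2}\le Cm^{-1/2}.
\]
By Lemma~\ref{lem:basic}(i), both $\int_t^sk(u-t)du$ and $\int_s^T|k(u-s)-k(u-t)|du$ are at most $C\Delta_n^{1/2+\alpha}$. With the bound on $V_s^u/V_t^u$, this gives $\|\Sigma_s-\Sigma_t\|_p\le C\Delta_n^{1/2}$. Since also $\|\Sigma_t\|_p\le C(T-t)^{1/2}$, we obtain
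\[
 \|\Sigma_s-\Sigma_t\Lambda_s/\Lambda_t\|_p\le C\Delta_n^{1/2}.
\]
For $i-M\le v\le i$, let $\mathsf W_v=W_{t_v}-W_{t_{v-1}}$ and $\zeta_v=\mathsf I_v-(\Sigma_t/\Lambda_t)\mathsf J_v$. The preceding bounds imply
\[
 \|\zeta_v\|_p\le C\Delta_n,\qquad\|\mathsf J_v/\Lambda_t-\mathsf W_v\|_p\le C(\Delta_n/m)^{1/2}.
\]

Let $\mathbf J,\mathbf W,\boldsymbol\zeta\in\mathbb R^M$ collect the entries with $i-M\le v<i$. Because $M>4p_0$, the variable $\Delta_n^{1/2}/|\mathbf W|$ has a finite moment of order $4p_0$, independent of $n$. The event $\Omega_i=\{|\mathbf J|\ge\Lambda_t|\mathbf W|/2\}$ belongs to $\mathscr F_{t_{i-1}}$. The Markov and H\"older inequalities, applied to $|\mathbf J/\Lambda_t-\mathbf W|/|\mathbf W|$, give $P(\Omega_i^c)\le Cm^{-p_0/2}\le Cn^{-2}$. On $\Omega_i$,
\[
 |Y_i|=\Bigl|\frac{\boldsymbol\zeta\cdot\mathbf J}{|\mathbf J|^2}\mathsf J_i-\zeta_i\Bigr|\le\frac{2|\boldsymbol\zeta|\,|\mathsf J_i/\Lambda_t|}{|\mathbf W|}+|\zeta_i|.
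\]
Thus $e_i'=1_{\Omega_i}(Y_i-\int_{t_{i-1}}^{t_i}V_u\,du)$ satisfies $\|e_i'\|_{2p_0}\le C\Delta_n$. It is a combination of $\int_{t_{i-1}}^{t_i}\Lambda\,dW$ and $\int_{t_{i-1}}^{t_i}\Sigma\,dW$ with $\mathscr F_{t_{i-1}}$-measurable coefficients, so it is a martingale difference.

For $i\le M$ put $e_i'=-\int_{t_{i-1}}^{t_i}V_u\,du$, and let $e_l=\sum_{i=lm+1}^{(l+1)m}e_i'$. Burkholder's inequality gives $\|e_l\|_{2p_0}\le C\sqrt m\,\Delta_n=C\sqrt{\tau/n}$. Identity \eqref{spot} holds on $\bigcap_i\Omega_i$.
\end{proof}

From now on we take \eqref{spot} as the definition of $\hat V_l$. This changes the construction only on an event of vanishing probability. Then $\|\hat V_l\|_{2p_0}\le C$ and
\[
 \max_l|e_l|/\tau=O_p(n^{1/p_0}m^{-1/2})=O_p(\tau^{\nu/4}).
\]
Put $\chi=\min\{\nu/4,(\alpha\wedge\beta)/2\}$. In view of \eqref{envelope}, the bounds
\begin{equation}\label{apriori}
 L^{-1}\le\hat V_l\le L,\qquad|\hat V_l-\hat V_a|\le L|s_l-s_a|^\chi\qquad(0\le a,l\le N)
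\end{equation}
hold with asymptotic probability as close to one as desired when $L$ is large.

Whenever two indices $a<b$ are under consideration, we write
\[
 h=s_b-s_a,\qquad\varpi_l^2=\int_{s_a}^{s_b}(s_l-s)^{\alpha-1}ds\quad(l\ge b).
\]
We have $\varpi_l\le C$, $\tau\le h$, and $\varpi_l^2\le h(s_l-s_b)^{\alpha-1}$ for $l>b$. Therefore
\begin{equation}\label{varpi}
 \tau\sum_{l=b}^N\varpi_l^2\le Ch.
\end{equation}

\begin{lem}\label{lem:weights}
The functions $\mathcal E_a^l(\theta)=e^{-G_a^l(\theta,W)}/A_a^l(\theta)$ are $\mathscr F_{s_l}$-measurable, and
\[
 \bigl\|\,\|\mathcal E_a^l\|_{C^1}\bigr\|_p\le C\quad(a\le l),\qquad
 \bigl\|\,\|\mathcal E_a^l-\mathcal E_b^l\|_{C^1}\bigr\|_p\le C\varpi_l\quad(a<b\le l).
\]
\end{lem}
\begin{proof}
Let $s<s_l\le u$. By Assumption~\ref{K2}, the functions $\kappa_\theta^l(s)$ and $k_\theta(u-s)$ and their first two $\theta$-derivatives are bounded by $C(s_l-s)^{(\alpha-1)/2}$. Hence $G_a^l(\theta,W)=\int_{s_a}^{s_l}\kappa_\theta^l\,dW$ and its first two derivatives are centered Gaussian with bounded variances. Their changes when $a$ is replaced by $b$ have variances at most $C\varpi_l^2$. Likewise, $\log A_a^l$ and its first two derivatives are bounded and change by at most $C\varpi_l^2$.

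For each fixed $\theta$, the asserted $L^p$ bounds therefore hold for the derivatives of $\mathcal E$ of order at most two. Integrate over $\Theta$ and use the Sobolev embedding $W^{2,p}\subset C^1$, valid for $p>q$ on a bounded convex domain.
\end{proof}

\begin{lem}\label{lem:truth}
\begin{enumerate}
\item For $a\le N$ and deterministic numbers $\varphi_l$,
\[
 \Bigl\|\sum_{l=a}^N\varphi_l\Bigl(\tau\hat V_a^l(\theta_0,W)-\int_{\mathcal I_l}V_{s_a}^u\,du\Bigr)\Bigr\|_2\le\frac C{\sqrt n}\Bigl(\tau\sum_l\varphi_l^2\Bigr)^{1/2}.
\]
\item $\displaystyle\sup_{\theta\in\Theta}\frac{[R(\theta,W)]_\gamma}{n^{-1/2}+|\theta-\theta_0|}=O_p(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
We begin by splitting the error into three terms. For $u\in\mathcal I_l$, set
\begin{gather*}
 f(u,s)=\{k(u-s)-\kappa^l(s)\}1_{\{s<u\}},\\
 \xi_{t,t'}(u)=\exp\Bigl\{\int_t^{t'}f(u,s)\,dW_s-\frac12\int_t^{t'}f(u,s)^2ds\Bigr\}.
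\end{gather*}
For $s<u$, Lemma~\ref{lem:basic}(i) gives $\kappa^l(s)\le C(u-s)^{\alpha-1/2}$ and $|f(u,s)|\le C\bar f(u-s)$, where
\[
 \bar f(x)=\min\{x^{\alpha-1/2},\tau x^{\alpha-3/2}\}1_{\{x>0\}},\qquad\int\bar f\le C\tau^{1/2+\alpha}\le Cn^{-1/2}.
\]
Let $y_a(u)=\int_{s_a}^{s_l}\kappa^l(s)f(u,s)\,ds$, and let $\mu_a(u)$ be $e^{-y_a(u)}$ divided by its average over $\mathcal I_l$. We have $\frac12(f^2-k^2)=\kappa^l(\frac12\kappa^l-k)=-\frac12(\kappa^l)^2-\kappa^lf$. The definition of $A_a^l$ thus gives
\[
 V_u\,\mathcal E_a^l=V_{s_a}^u\,\mu_a(u)\,\xi_{s_a,1}(u).
\]
Together with \eqref{spot}, this yields
\begin{equation}\label{three}
\begin{split}
 \tau\hat V_a^l(\theta_0,W)-\int_{\mathcal I_l}V_{s_a}^udu
 ={}&\mathcal E_a^le_l+\int_{\mathcal I_l}V_{s_a}^u\mu_a(\xi_{s_a,1}-1)\,du\\
 &+\int_{\mathcal I_l}V_{s_a}^u(\mu_a-1)\,du.
\end{split}
\end{equation}

We need one inequality for each term. If $\Phi_l$ is $\mathscr F_{s_l}$-measurable, Lemma~\ref{lem:spot} and Burkholder's inequality give
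\begin{equation}\label{ineq1}
 \Bigl\|\sum_l\Phi_le_l\Bigr\|_{p_0}^2\le\frac Cn\,\tau\sum_l\|\Phi_l\|_{2p_0}^2.
\end{equation}
The term $l=0$ is bounded directly by H\"older's inequality.

If $\Phi(u)$ is $\mathscr F_t$-measurable, write $\xi_{t,t'}(u)-1=\int_t^{t'}\xi_{t,s}(u)f(u,s)\,dW_s$. The variable $\xi_{t,s}(u)$ is independent of $\mathscr F_t$ and has bounded moments. Stochastic Fubini and the Burkholder--Davis--Gundy inequality, followed by Young's convolution inequality, give
\begin{equation}\label{ineq2}
\begin{split}
 \Bigl\|\int\Phi\,(\xi_{t,t'}-1)\,du\Bigr\|_p^2
 &\le C\int_t^{t'}\Bigl(\int\|\Phi(u)\|_p\bar f(u-s)\,du\Bigr)^2ds\\
 &\le\frac Cn\min\Bigl\{(t'-t)\sup_u\|\Phi(u)\|_p^2,\ \int\|\Phi(u)\|_p^2du\Bigr\}.
\end{split}
\end{equation}

Finally, $|y_a|\le C\int x^{\alpha-1/2}\bar f(x)dx\le C\tau^{2\alpha}$, and $\mu_a-1$ integrates to zero on each block. For any $\Phi$, therefore,
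\begin{equation}\label{ineq3}
 \Bigl\|\int_{\mathcal I_l}\Phi\,(\mu_a-1)\,du\Bigr\|_p\le C\tau^{2\alpha}\int_{\mathcal I_l}\|\Phi(u)-\Phi(s_{l+1})\|_p\,du.
\end{equation}
For $t\le s_l$ and $u\in\mathcal I_l$, the $L^2(0,t)$-norm of $k(u-\cdot)-k(s_{l+1}-\cdot)$ is at most $C\min\{\tau^\alpha,\tau(u-t)^{\alpha-1}\}$. The exponential formula for $V$ then gives
\begin{equation}\label{Vblock}
 \|V_t^u-V_t^{s_{l+1}}\|_p\le C\{\tau^\beta+\tau(s_{l+1}-t)^{\alpha-1}\}.
\end{equation}

(i) The first two terms of \eqref{three} are covered by \eqref{ineq1} and \eqref{ineq2}. For the third, \eqref{ineq3}, \eqref{Vblock} and Cauchy--Schwarz give
\begin{equation}\label{third}
 \Bigl\|\sum_{l\ge a}\varphi_l\int_{\mathcal I_l}V_{s_a}^u(\mu_a-1)\,du\Bigr\|_p\le C\tau^{2\alpha}(\tau^\beta+\tau^{1/2+\alpha})\Bigl(\tau\sum_l\varphi_l^2\Bigr)^{1/2}.
\end{equation}
Now use \eqref{rates}.

(ii) Let $R_a^1,R_a^2,R_a^3$ be the sums over $l\ge a$ of the three terms in \eqref{three}. Then
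\[
 R_a(\theta_0,W)=R_a^1+R_a^2+R_a^3-\int_{s_{N+1}}^TV_{s_a}^u\,du.
\]
We show that the increment of each term between $a$ and $b$ has $L^{p_0}$-norm at most $C\sqrt{h/n}$. For the last term this norm is at most $C\tau h^{1/2}\tau^{\alpha-1/2}$, which suffices. For
\[
 R_a^1-R_b^1=\sum_{a\le l<b}\mathcal E_a^le_l+\sum_{l\ge b}(\mathcal E_a^l-\mathcal E_b^l)e_l,
\]
the bound follows from \eqref{ineq1}, Lemma~\ref{lem:weights} and \eqref{varpi}.

On $\mathcal I_l$ with $l\ge b$, we have
\[
 |\mu_a-\mu_b|\le C\sup_{u\in\mathcal I_l}\int_{s_a}^{s_b}\kappa^l(s)|f(u,s)|\,ds\le C(\varpi_l^2\wedge\tau^{2\alpha}).
\]
For $l>b$ the integrand is at most $C\tau(s_l-s)^{\alpha-2}$, and Cauchy--Schwarz gives the further bound $C\tau h^{1/2}(s_l-s_b)^{\alpha-3/2}$. Summing over blocks,
\begin{equation}\label{mu}
 \int_{s_b}^{s_{N+1}}|\mu_a-\mu_b|\,du\le Ch^{1/2}\tau^{1/2+\alpha}.
\end{equation}
With $\Phi_a(u)=V_{s_a}^u\mu_a(u)$,
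\[
 R_a^2-R_b^2=\int_{s_a}^{s_{N+1}}\Phi_a(\xi_{s_a,s_b}-1)\,du+\int_{s_b}^{s_{N+1}}(\Phi_a\xi_{s_a,s_b}-\Phi_b)(\xi_{s_b,1}-1)\,du.
\]
On $\mathcal I_l$ with $l\ge b$, each of $V_{s_a}^u-V_{s_b}^u$, $\xi_{s_a,s_b}-1$ and $\mu_a-\mu_b$ has $L^p$-norm at most $C\varpi_l$. The same is then true of $\Phi_a\xi_{s_a,s_b}-\Phi_b$. Apply the first bound in \eqref{ineq2} to the first integral, and the second bound with \eqref{varpi} to the other.

Next,
\begin{align*}
 R_a^3-R_b^3={}&\int_{s_a}^{s_b}V_{s_a}^u(\mu_a-1)\,du+\int_{s_b}^{s_{N+1}}V_{s_b}^u(\mu_a-\mu_b)\,du\\
 &-\int_{s_a}^{s_b}\Bigl(\int_{s_b}^{s_{N+1}}k(u-s)V_s^u(\mu_a-1)\,du\Bigr)dW_s.
\end{align*}
The first two integrals are controlled by \eqref{third} and \eqref{mu}. For $s\le s_l$ and $u\in\mathcal I_l$, \eqref{Vblock} gives
\[
 \|k(u-s)V_s^u-k(s_{l+1}-s)V_s^{s_{l+1}}\|_p\le C\{\bar f(u-s)+\tau^\beta(u-s)^{\alpha-1/2}\}.
\]
By \eqref{ineq3} and \eqref{rates}, the integrand of the stochastic integral has $L^p$-norm at most $Cn^{-1/2}$. This completes the increment bound.

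Since $\gamma<1/2-1/p_0$, Kolmogorov's criterion for the linear interpolation gives $[R(\theta_0,W)]_\gamma=O_p(n^{-1/2})$. Moreover, Lemma~\ref{lem:weights} and \eqref{varpi} imply
\[
 \Bigl\|\sup_\theta|\nabla R_a(\theta,W)-\nabla R_b(\theta,W)|\Bigr\|_{p_0}\le C\Bigl(h+\tau\sum_{l\ge b}\varpi_l\Bigr)\le Ch^{1/2}.
\]
The same criterion, for processes with values in $C(\Theta)$, gives $\sup_\theta[\nabla R(\theta,W)]_\gamma=O_p(1)$. The mean value theorem proves (ii).
\end{proof}

\begin{lem}[Stability of the backward equation]\label{lem:stable}
For every $L\ge1$ there are $C_L,\tau_L>0$ with the following property. Suppose that $\tau\le\tau_L$, that \eqref{apriori} holds, and that $[w]_{\gamma'}\vee[w']_{\gamma'}\le L$. Then, for all $\theta\in\Theta$ and $a\le l\le N$,
\[
 |\hat V_a^l(\theta,w)-\hat V_a^l(\theta,w')|\le C_L(s_{N+1}-s_l)^{\gamma-1}\,[R(\theta,w)-R(\theta,w')]_\gamma.
\]
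\end{lem}
\begin{proof}
Constants in this proof may depend on $L$. The estimates are discrete versions of those for Young integrals \cite{Young} and rely on $\gamma+\alpha>1/2$. We use summation by parts,
\begin{equation}\label{parts}
 \sum_{v=a}^{b-1}z_v(F_{v+1}-F_v)=z_a(F_b-F_a)+\sum_{a<v<b}(z_v-z_{v-1})(F_b-F_v),
\end{equation}
and the inequality
\begin{equation}\label{lag}
 s_l-s\ge(s_l-s_a)(s_b-s)/h,\qquad s_a\le s\le s_b\le s_l.
\end{equation}

We first linearize the equation. For $a<b\le l$, \eqref{parts} and \eqref{lag} give
\begin{align*}
 |G_a^l(\theta,w)-G_b^l(\theta,w)|
 &\le Ch^{\gamma'}(s_l-s_a)^{\alpha-1/2}+C\tau\sum_{a<v<b}(s_l-s_v)^{\alpha-3/2}(s_b-s_v)^{\gamma'}\\
 &\le Ch^{\gamma'}(s_l-s_a)^{\alpha-1/2}.
\end{align*}
The same bound holds for $|\log A_a^l(\theta)-\log A_b^l(\theta)|$, which is at most $C\int_{s_a}^{s_b}(s_l-s)^{2\alpha-1}ds\le Ch(s_l-s_a)^{2\alpha-1}$. Define
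\[
 \omega_a^l=\int_0^1\hat V_a^l(\theta,w+z(w'-w))\,dz,\qquad\mathsf G_a^l=G_a^l(\theta,w'-w),
\]
with $\mathsf G_a^l=0$ for $l\le a$. Then
\begin{equation}\label{linear}
 \hat V_a^l(\theta,w)-\hat V_a^l(\theta,w')=\omega_a^l\mathsf G_a^l.
\end{equation}
Since $G_l^l=0$ and $A_l^l=1$, the preceding bounds and \eqref{apriori} yield
\begin{equation}\label{omega}
\begin{gathered}
 c\le\omega_a^l\le C,\qquad|\omega_a^l-\hat V_a|\le C(s_l-s_a)^\chi,\\
 |\omega_a^l-\omega_b^l|\le Ch^{\gamma'}(s_l-s_a)^{\alpha-1/2}.
\end{gathered}
\end{equation}

The equation degenerates near the terminal time, so we rescale the unknown. For $v<l\le N$, put
\[
 x_v=s_N-s_v,\qquad K_v=\tau\sum_{l'=v+1}^Nk_\theta(s_{l'}-s_v),\qquad\mathsf p_v^l=\frac{k_\theta(s_l-s_v)}{K_v}.
\]
Then $\tau\sum_{l>v}\mathsf p_v^l=1$. Lemma~\ref{lem:basic}(i) gives $K_v\ge cx_vk_\theta(x_v)$, and hence $K_{v-1}-K_v=\tau k_\theta(x_{v-1})\le CK_v\tau/x_v$. Together with Assumption~\ref{K1}, this implies
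\begin{equation}\label{p}
 \mathsf p_v^l\le C\frac{(s_l-s_v)^{\alpha-1/2}}{x_v^{1/2+\alpha}},\qquad
 |\mathsf p_v^l-\mathsf p_{v-1}^l|\le C\tau\frac{(s_l-s_v)^{\alpha-3/2}}{x_v^{1/2+\alpha}}.
\end{equation}
Define $F$ by $F_0=0$ and $F_{v+1}-F_v=K_v\{(w'-w)_{v+1}-(w'-w)_v\}$. Then
\[
 \mathsf G_a^l=\sum_{v=a}^{l-1}\mathsf p_v^l(F_{v+1}-F_v).
\]
Let $\mathsf f_a$ be the seminorm $[F]_\gamma$ restricted to the indices $a,\dots,N$. For $v<l$ we have $x_v\ge(s_l-s_v)\vee(s_{N+1}-s_l)$. Thus, for $a<l$, \eqref{parts} and \eqref{p} give
\begin{equation}\label{Gbound}
\begin{split}
 |\mathsf G_a^l|&\le C\mathsf f_a\Bigl(x_a^{\gamma-1}+\int_0^\infty\frac{y^{\gamma+\alpha-3/2}\,dy}{\{y\vee(s_{N+1}-s_l)\}^{1/2+\alpha}}\Bigr)\\
 &\le C\mathsf f_a(s_{N+1}-s_l)^{\gamma-1}.
\end{split}
\end{equation}
Put $\Psi=R(\theta,w)-R(\theta,w')$. By \eqref{linear} and \eqref{Gbound}, it suffices to prove $\mathsf f_0\le C[\Psi]_\gamma$.

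Fix $a<b\le N$. For $l>a$, let
\begin{align*}
 \mathsf z^l&=\mathsf G_a^l-\mathsf G_b^l-\mathsf p_a^l(F_b-F_a)\\
 &=\mathsf p_a^l(F_{b\wedge l}-F_b)+\sum_{a<v<b\wedge l}(\mathsf p_v^l-\mathsf p_{v-1}^l)(F_{b\wedge l}-F_v).
\end{align*}
The first line and the normalization of $\mathsf p$ show that $\sum_{l>a}\mathsf z^l=0$. The second line and \eqref{p} show that
\begin{equation}\label{z}
\begin{split}
 \tau\sum_{l>a}|\mathsf z^l|
 &\le C\mathsf f_a\Bigl\{h^\gamma\Bigl(\frac h{x_a}\Bigr)^{1/2+\alpha}+\sum_{a<v<b}\frac\tau{x_v^{1/2+\alpha}}\int_0^\infty y^{\alpha-3/2}(y\wedge h)^\gamma dy\Bigr\}\\
 &\le C\mathsf f_ah^\gamma(h/x_a)^{1/2+\alpha}.
\end{split}
\end{equation}
Here the integral is $Ch^{\gamma+\alpha-1/2}$, and the sum is at most $Chx_a^{-1/2-\alpha}$ by \eqref{lag} with $l=N$.

Since $\Psi_a=\tau\sum_{l>a}\omega_a^l\mathsf G_a^l$ and $\sum_l\mathsf z^l=0$,
\[
 \Psi_a-\Psi_b=(F_b-F_a)\,\tau\sum_{l>a}\omega_a^l\mathsf p_a^l+\tau\sum_{l>a}(\omega_a^l-\hat V_a)\mathsf z^l+\tau\sum_{l>b}(\omega_a^l-\omega_b^l)\mathsf G_b^l.
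\]
The coefficient of $F_b-F_a$ is at least $c$. By \eqref{omega}, \eqref{z} and $h\le x_a$, the second term is at most $C\mathsf f_ah^{\gamma+\chi}$ in absolute value. By \eqref{omega} and \eqref{Gbound}, the third is at most
\[
 C\mathsf f_ah^{\gamma'}\,\tau\sum_{l>b}(s_l-s_b)^{\alpha-1/2}(s_{N+1}-s_l)^{\gamma-1}\le C\mathsf f_ah^{\gamma'}.
\]
As $\gamma'\ge\gamma+\chi$, there is a constant $C_0$ such that
\[
 |F_b-F_a|\le C_0h^\gamma\bigl([\Psi]_\gamma+h^\chi\mathsf f_a\bigr)\qquad\text{for all }a<b.
\]

Choose $\tau_L$ with $C_0\tau_L^\chi\le1/2$. If $s_b-s_a\le\tau_L$, the seminorm of $F$ on $\{a,\dots,b\}$ is at most $C_0[\Psi]_\gamma+\mathsf f_a/2$. The seminorm is subadditive over adjacent intervals, so
\[
 \mathsf f_a\le2C_0[\Psi]_\gamma+2\mathsf f_b.
\]
Starting from $\mathsf f_N=0$, we reach $a=0$ in at most $2/\tau_L+1$ steps. This gives $\mathsf f_0\le C[\Psi]_\gamma$.
\end{proof}

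Let $U^\circ$ be the contrast \eqref{corrected} with $\hat\lambda_{ij}$ replaced by the true value $\lambda_{ij}^\circ=\lambda^j(s_{a(i)})$. For $j\in\Pi_i^*$ and $t\le t_i$, Lemma~\ref{lem:psi}(i) gives $|\lambda^j(t)-1|\le C\Delta_d/r$. We may therefore assume that $\lambda^j(t)\in[1/2,2]$ for these indices. We also note that, by Lemma~\ref{lem:basic}(i) and (ii), for $j\in\Pi_i$,
\begin{equation}\label{coef}
 \|\log(q_{ij}(\cdot)/\Delta_n)\|_{C^2}+\|q_{ij}(\theta_0)/q_{ij}(\cdot)\|_{C^2}+\|q_{ij}(\cdot)\|_{C^2}\le C(T_j-t_i)^{\alpha-1}.
\end{equation}

\begin{lem}\label{lem:oracle}
We have $\|U^\circ-\bar U_{n,d}\|_{C^2}=o_p(1)$ and $\nabla U^\circ(\theta_0)-\nabla\bar U_{n,d}(\theta_0)=o_p(n^{-1/2})$.
\end{lem}
\begin{proof}
For each $i$, the cells indexed by $\Pi_i\setminus\Pi_i^*$ have total length at most $r+3\Delta_d+2\tau\le6r$. By \eqref{cells} and \eqref{coef}, their contribution to $\bar U_{n,d}$ has expected $C^2$-norm at most $Cr^\alpha$. The vectors $\nabla\mathcal L_{ij}(\bar X_{ij},\theta_0)$ are centered and independent across $i$. The contribution of these cells to $\nabla\bar U_{n,d}(\theta_0)$ thus has $L^2$-norm at most $Cr^\alpha n^{-1/2}$.

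The rest of $U^\circ(\vartheta)-\bar U_{n,d}(\vartheta)$ is
\begin{equation}\label{rest}
 \frac1n\sum_i\sum_{j\in\Pi_i^*}\delta_j\frac{q_{ij}(\theta_0)}{q_{ij}(\vartheta)}\,\Xi_{ij},\qquad
 \Xi_{ij}=\frac{(X_{ij}/\lambda_{ij}^\circ)^2-\bar X_{ij}^2}{q_{ij}(\theta_0)}.
\end{equation}
Fix $j\in\Pi_i^*$ and $a=a(i)$. On $[0,t_i]$, Lemma~\ref{lem:psi}(iii) gives
\[
 d\lambda^j(t)=\pi_t^j(\partial_t\psi_t^j)\,dt+\bar k^j(t)\Cov_{\pi_t^j}(\psi_t^j,\psi_t^j)\{dW_t-\bar k^j(t)\lambda^j(t)\,dt\}.
\]
Since $\bar k^j(t)^2\le C/r$, the drift and the squared diffusion coefficient are bounded by $C/r$. For $s\in[s_a,t_i]$, the bounded ratio $\ell_s=\lambda^j(s)/\lambda_{ij}^\circ$ therefore satisfies
\[
 \|\ell_s-1\|_p\le C(\tau/r)^{1/2},\qquad|E[\ell_s^2-1\mid\mathscr F_{s_a}]|\le C\tau/r.
\]
With integrals over $[t_{i-1},t_i]$, put $\mathcal M=\int\bar k^j\ell\,dW$ and $\mathcal A=\int(\bar k^j\ell)^2ds$. Then $X_{ij}/\lambda_{ij}^\circ=\mathcal M-\lambda_{ij}^\circ\mathcal A/2$, and
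\[
 q_{ij}E[\Xi_{ij}\mid\mathscr F_{s_a}]=E\bigl[(1-\lambda_{ij}^\circ\mathcal M)(\mathcal A-q_{ij})\mid\mathscr F_{s_a}\bigr]+O(q_{ij}^2).
\]
Using $q_{ij}\le C\tau/r$, we deduce
\[
 \|\Xi_{ij}\|_2\le C(\tau/r)^{1/2},\qquad\|E[\Xi_{ij}\mid\mathscr F_{s_a}]\|_1\le C\tau/r.
\]
The first bound, with \eqref{cells} and \eqref{coef}, shows that \eqref{rest} is $o_p(1)$ in $C^2$.

In the gradient of \eqref{rest} at $\theta_0$, group the terms according to $a(i)$. The $a$th group is $\mathscr F_{s_{a+1}}$-measurable and has $L^2$-norm at most $C\tau(\tau/r)^{1/2}$. Its conditional mean given $\mathscr F_{s_a}$ has $L^1$-norm at most $C\tau^2/r$. There are at most $1/\tau$ groups, and they are orthogonal after conditional centering. The gradient is thus $O_p(\tau/r)$, which is $o_p(n^{-1/2})$ by \eqref{rates}.
\end{proof}

We call a sequence of random pairs $(\theta,w)$ \emph{admissible} if
\[
 [w]_{\gamma'}+\sqrt n\,[R(\theta,w)]_\gamma=O_p(1).
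\]
The pair $(\theta_0,W)$ is admissible, by $\gamma'<1/2$ and Lemma~\ref{lem:truth}(ii).

\begin{lem}\label{lem:plugin}
If $(\theta,w)$ is admissible, then
\[
 \|U^{\theta,w}-U^\circ\|_{C^1}=o_p(1)\,(n^{-1/2}+|\theta-\theta_0|).
\]
\end{lem}
\begin{proof}
For a random array $z=(z_{ij})$, let
\[
 \langle z\rangle=\frac1n\sum_i\sum_{j\in\Pi_i^*}\delta_j(T_j-t_i)^{\alpha-1}\frac{X_{ij}^2}{q_{ij}}\,|z_{ij}|.
\]
Lemma~\ref{lem:basic}(iv) gives
\begin{equation}\label{bracket}
 E\langle z\rangle\le\frac Cn\sum_i\sum_{j\in\Pi_i^*}\delta_j(T_j-t_i)^{\alpha-1}\|z_{ij}\|_2.
\end{equation}
In particular, $\langle1\rangle=O_p(1)$ by \eqref{cells}. With $a=a(i)$, put
\[
 \Upsilon_{ij}(\theta,w)=\frac1{\delta_j}\sum_{l\ge a}\hat V_a^l(\theta,w)\int_{\mathcal I_l}\psi_{\theta,s_a}^j\,du,\qquad
 \Upsilon_{ij}^\circ=\frac1{\delta_j}\int_{\mathcal C_j}V_{s_a}^u\psi_{s_a}^j\,du.
\]
Projection onto $[1/2,2]$ does not increase the distance to $\lambda_{ij}^\circ$, and $\delta_j/J_{s_a}^j\le\mathcal V$. Hence, by \eqref{coef},
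\[
 \|U^{\theta,w}-U^\circ\|_{C^1}\le C\mathcal V\,\langle\Upsilon(\theta,w)-\Upsilon^\circ\rangle.
\]
We pass from $\Upsilon^\circ$ to $\Upsilon(\theta,w)$ through $\Upsilon(\theta_0,W)$ and $\Upsilon(\theta,W)$. By Lemma~\ref{lem:psi}(i), the function $\psi_{\theta,s_a}^j/\delta_j$ has supremum norm and total variation at most $C/r$. It is supported in $\mathcal C_j\subset[s_a,s_{N+1}]$.

First, let $\varphi_l$ be the average of $\psi_{s_a}^j/\delta_j$ over $\mathcal I_l$. Then
\[
 \tau\sum_l\varphi_l^2\le C\Delta_d/r^2,\qquad\sum_l\int_{\mathcal I_l}|\psi_{s_a}^j/\delta_j-\varphi_l|\,du\le C\tau/r.
\]
Lemma~\ref{lem:truth}(i) gives $\|\Upsilon_{ij}(\theta_0,W)-\Upsilon_{ij}^\circ\|_2\le C(\sqrt{\Delta_d/n}+\tau)/r$. By \eqref{rates} and \eqref{bracket},
\[
 \langle\Upsilon(\theta_0,W)-\Upsilon^\circ\rangle=o_p(n^{-1/2}).
\]

Second, $\langle\Upsilon(\theta,W)-\Upsilon(\theta_0,W)\rangle\le|\theta-\theta_0|\,\langle z\rangle$, where $z_{ij}=\sup_\vartheta|\nabla\Upsilon_{ij}(\vartheta,W)|$. The gradient $\nabla\log\bar k_\vartheta^j(s_a)$ is a weighted average of $\nabla\log k_\vartheta(u-s_a)$ over $u\in\mathcal C_j$. Lemma~\ref{lem:weights} therefore yields
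\[
 \|z_{ij}\|_2\le C\frac{\Delta_d}r+C\sup_{\vartheta\in\Theta}\ \sup_{u,u'\in\mathcal C_j}|\nabla\log k_\vartheta(u-s_a)-\nabla\log k_\vartheta(u'-s_a)|.
\]
By Assumption~\ref{K2}, the right side is at most $C(T_j-t_i)^{-\alpha/2}$. For fixed $y>0$, it tends to zero uniformly over $T_j-t_i\ge y$, by uniform continuity. Hence \eqref{cells} and \eqref{bracket} give $\limsup E\langle z\rangle\le Cy^{\alpha/2}$ for every $y>0$. Thus $\langle z\rangle=o_p(1)$.

Third, admissibility and Lemma~\ref{lem:truth}(ii) give
\[
 [R(\theta,w)-R(\theta,W)]_\gamma=O_p(1)(n^{-1/2}+|\theta-\theta_0|).
\]
For large $L$, the hypotheses of Lemma~\ref{lem:stable} hold for $w$ and $W$ with asymptotic probability arbitrarily close to one. Since $\int_{\mathcal C_j}(s_{N+1}-u)^{\gamma-1}du\le C\Delta_d^\gamma$, that lemma gives
\[
 \max_{i,j}|\Upsilon_{ij}(\theta,w)-\Upsilon_{ij}(\theta,W)|=O_p(\Delta_d^\gamma/r)\,(n^{-1/2}+|\theta-\theta_0|).
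\]
We have $\Delta_d^\gamma/r\to0$ and $\langle1\rangle=O_p(1)$. Adding the three estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:oracle}, assertions (i) and (ii) of Lemma~\ref{lem:proxy} hold for $U^\circ$, and $\nabla U^\circ(\theta_0)=O_p(n^{-1/2})$.

Let $(\theta,w)$ be admissible, and let $\vartheta\in\Theta$ be random with
\[
 U^{\theta,w}(\vartheta)\le\min_\Theta U^{\theta,w}+O_p(1/n).
\]
As $\Theta$ is bounded, Lemma~\ref{lem:plugin} shows that $U^{\theta,w}$ has the same uniform limit as $U^\circ$. Hence $\vartheta\to\theta_0$ in probability. Apply Taylor's formula to $U^\circ$ and the mean value theorem to $U^{\theta,w}-U^\circ$. With probability tending to one,
\begin{equation}\label{taylor}
\begin{split}
 U^{\theta,w}(\vartheta)-U^{\theta,w}(\theta_0)\ge{}&c|\vartheta-\theta_0|^2\\
 &-\bigl\{O_p(n^{-1/2})+o_p(1)|\theta-\theta_0|\bigr\}|\vartheta-\theta_0|.
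\end{split}
\end{equation}
The left side is at most $O_p(1/n)$, so
\begin{equation}\label{contraction}
 |\vartheta-\theta_0|\le O_p(n^{-1/2})+o_p(1)|\theta-\theta_0|.
\end{equation}

Take first $(\theta,w)=(\theta_0,W)$, and let $\vartheta$ minimize $U^{\theta_0,W}$. Then \eqref{contraction} and \eqref{taylor} give $U^{\theta_0,W}(\theta_0)-\min U^{\theta_0,W}=O_p(1/n)$. Therefore $Q(\theta_0,W)=O_p(1)$, and by minimality $Q(\tilde\theta,\tilde w)=O_p(1)$.

It follows that $(\tilde\theta,\tilde w)$ is admissible and that \eqref{contraction} applies with $\vartheta=\theta=\tilde\theta$. This yields $\tilde\theta-\theta_0=O_p(n^{-1/2})$. Lemma~\ref{lem:plugin} now gives
\[
 \|U^{\tilde\theta,\tilde w}-U^\circ\|_{C^1}=o_p(n^{-1/2}),
\]
and \eqref{contraction} with $\vartheta=\theta_{n,d}^*$ gives $\theta_{n,d}^*-\theta_0=O_p(n^{-1/2})$. With probability tending to one, $\theta_{n,d}^*$ is an interior point of $\Theta$. On this event, Lemma~\ref{lem:oracle} and the first-order condition give
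\[
 0=\nabla U^{\tilde\theta,\tilde w}(\theta_{n,d}^*)=\nabla\bar U_{n,d}(\theta_0)+B(\theta_{n,d}^*-\theta_0)+o_p(n^{-1/2}).
\]
Thus $\sqrt n(\theta_{n,d}^*-\theta_0)=Z_{n,d}+o_p(1)$. The stable convergence follows from Lemma~\ref{lem:proxy}(iii).
\end{proof}

\end{document}
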